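\documentclass[12pt]{amsart}

\usepackage{amsmath}
\calclayout
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{microtype}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{remark}{Remark}
\newtheorem*{corollary*}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal{X}}

\title{A note on simulating distributions along Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the exact simulation of a target distribution $Q$ when the samples
$X_1,X_2,\ldots$ from the proposal $P$ form a stationary Markov chain.
A simulator is a random index $I$ with $X_I \sim Q$, and its cost is $\E \log I$.
It may be tailored to the transition kernel, and it may inspect the entire future.
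We show that a single stopping rule $T$, which uses only the density $dQ/dP$,
is nearly optimal for every chain and every target:
if some simulator has cost $c$, then $X_T \sim Q$ and
$\E[\log T] \leq c + \log(1+c) + 12$.
No stopping rule can avoid a logarithmic loss in general, even on reversible chains.
We also determine the optimal cost up to a logarithmic term,
both through hitting probabilities and through the error of importance sampling.
\end{abstract}
\maketitle

\section{Introduction}

Rejection sampling~\cite{vN} produces a sample from a target distribution $Q$
by selecting one out of many samples from a proposal distribution $P$.
Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR} showed that the selected index $I$
can satisfy $\E \log I \leq D(Q||P) + O(1)$.
Poisson races~\cite{Mad,LEG} achieve this as well, and Yehudayoff~\cite{Yeh}
recently replaced the additive constant by $1.45\|Q-P\|_1$
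and proved lower bounds that match up to a constant factor
(see~\cite{FHAL,Li} for the related problem of coding the index).
All these works use independent samples.
In many situations, however, the samples come from running a Markov chain,
and then these methods do not even produce the correct distribution.
This note treats the problem for all stationary Markov chains.

Let $X_1,X_2,\ldots$ be a stationary Markov chain on a space\footnote{Any standard Borel
space is allowed, but little is lost by thinking of a finite set.
We do not assume reversibility, irreducibility or any form of mixing.} $\cX$,
with $X_t \sim P$.
Following~\cite{Yeh}, a simulator for $Q$ is a random index $I \in \{1,2,\ldots\}$
with $X_I \sim Q$, and
\[cost(I) := \E[\log I].\]
Logarithms and divergences are in base two, and all $O(\cdot)$ terms hide universal constants.
The index may depend on the whole trajectory and on extra randomness.
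It is a stopping time if the event $\{I \leq n\}$ is determined by $X_1,\ldots,X_n$
and by randomness that is independent of the chain.
The chain never visits a given $P$-null set, so we may assume throughout that $Q$ has a density
\[R := \frac{dQ}{dP}.\]

For an example, consider a random walk on a regular graph, and let $Q$ be uniform on a set $A$ of vertices.
With independent samples, we would take the first sample that lands in $A$.
With a walk, the first visit to $A$ is biased towards the boundary of $A$.
The price of removing this bias depends on the geometry of the graph,
and it is not bounded by any function of $D(Q||P)$.
It is natural to expect that a good simulator must be adapted to the graph,
and that it gains from seeing where the walk is about to go.

It turns out that neither of these helps much.
Let $U$ be uniform in $(0,1)$ and independent of the chain, and define
\[T := \min \big\{ n \geq 1 : U + R(X_1) + \cdots + R(X_n) \geq n \big\}.\]
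This rule stores one number, does not look ahead, and does not know the transition kernel.

\begin{theorem*}[optimality]
Consider a stationary Markov chain, and let $I$ be any simulator for $Q$, of cost $c$.
Then $T$ is a simulator for $Q$ and
\[cost(T) \leq c + \log(1+c) + 12.\]
In addition, for all integers $m,n \geq 1$,
\[\Pr[T > n] \leq \Pr[I > m] + 11 \sqrt{m/n}.\]
Conversely, there are finite reversible chains and simulators of arbitrarily large cost $c$
such that every stopping time with the same target has cost at least
\[c + \tfrac{1}{32} \log(1+c) - O(1).\]
\end{theorem*}

For instance, let $I$ be the position of the best of the first $m$ samples, according to some score.
Then $T$ finds online a sample with exactly the same distribution,
and with probability $1-\eps$ it does so within $O(m/\eps^2)$ steps.

The histories $(X_s)_{s \leq t}$ of a two-sided stationary sequence form a stationary Markov chain.
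Applying the theorem to this chain removes the look-ahead from every random time.

\begin{corollary*}[stationary sequences]
Let $(X_t)_{t \in \Z}$ be a stationary sequence, and let $I \geq 1$ be a random index of finite cost $c$.
There is a randomized stopping time $\tau \geq 1$ of the filtration $\sigma(X_s : s \leq t)$
such that $(X_{\tau+s})_{s \leq 0}$ has the same law as $(X_{I+s})_{s \leq 0}$ and
$cost(\tau) \leq c + \log(1+c) + 12$.
\end{corollary*}

The second theorem identifies the quantity that takes the place of $D(Q||P)$.
There are two natural candidates. One measures the failure to hit the sets that $Q$ cares about,
and the other measures the error of importance sampling:
\begin{align*}
\delta_n & := \sup_{A \subseteq \cX} \Big( Q(A) - \Pr[X_t \in A \text{ for some } 1 \leq t \leq n] \Big), \\
e_n & := \frac{1}{2} \E \Big| \frac{R(X_1) + \cdots + R(X_n)}{n} - 1 \Big| .
\end{align*}
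Denote by $c^*$ the infimum of the costs of all simulators ($c^*=\infty$ if there are none).

\begin{theorem*}[the optimal cost]
For every stationary Markov chain and all $m,n \geq 1$,
\[\delta_n \leq e_m + m/n \qquad \text{and} \qquad e_n \leq \delta_m + 11\sqrt{m/n}.\]
If one of the three numbers
\[c^*, \qquad \sum_{k \geq 0} \delta_{2^k}, \qquad \sum_{k \geq 0} e_{2^k}\]
is finite then so are the others, and any two of them differ by $O(\log(2+c^*))$.
\end{theorem*}

The first part does not mention simulators.
It says that hitting probabilities determine the time at which the ergodic averages of a given
non-negative function become accurate.
For independent samples, Chatterjee and Diaconis~\cite{CD} showed that this time is about $2^{D(Q||P)}$
when $\log R$ is concentrated under $Q$.
The statement is also similar in spirit to the equivalence between mixing times and hitting times
of large sets~\cite{Oli,PS}, but it holds for each function separately.

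The divergence reappears as an upper bound when the correlations are weak.

\begin{corollary*}[weak correlations]
Let $X_1,X_2,\ldots$ be a stationary sequence, not necessarily Markov, and let $\gamma \geq 1$.
Assume that $\mathrm{Var}(\sum_{t \leq n} g(X_t)) \leq \gamma n \E[g(X_1)^2]$ for all $n$ and all bounded $g$.
If $D := D(Q||P) < \infty$ then $T$ is a simulator and
\[cost(T) \leq D + \log \gamma + O(\log(2+D)).\]
\end{corollary*}

This applies with $\gamma = 1$ to stationary pairwise independent samples, and with $\gamma = 2/\lambda$
to reversible chains with spectral gap at least $\lambda \in (0,1]$.

The chain can also start out of equilibrium.
If $X_1 \sim \mu$ and $W := d\mu/dP$, the rule becomes
\begin{equation} \label{eq:rule}
T := \min \Big\{ n \geq 1 : U W(X_1) + \sum_{t=1}^n R(X_t) \geq \sum_{t=1}^n W(X_t) \Big\}.
\end{equation}

\begin{theorem*}[other starts]
Consider a Markov chain with invariant distribution $P$ that starts from $\mu$,
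where $d := D(\mu||P) < \infty$.
If $Q$ has a simulator of cost $c < \infty$, then the rule~\eqref{eq:rule} is a simulator for $Q$ and
\[cost(T) \leq c + d + O(\log(2+c+d)).\]
\end{theorem*}

A loss that is linear in $d$ is necessary,
and the optimality of $T$ fails without the Markov property (Section~\ref{sec:assumptions}).

The rule itself is not new, and neither is its correctness for ergodic sequences.
It is the filling scheme of Chacon and Ornstein~\cite{CO} applied to the shift on trajectories.
Versions of it appear in the embedding of Bertoin and Le Jan~\cite{BLJ},
in the extra head problem~\cite{Lig,HP},
and in the theory of unbiased shifts~\cite{LMT}.
The closest result to ours is by M\"orters and Redl~\cite{MR}.
For two-sided recurrent chains, they proved that such a rule minimizes every concave cost
among the non-negative times after which the \emph{whole two-sided path}
is again a copy of the chain, started from the target.
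A simulator only needs to get the law of one sample right, so it has much more freedom.
Stopping a known chain at a prescribed distribution was studied by Rost~\cite{Ros}
and by Lov\'asz and Winkler~\cite{LW}, who found the stopping times of minimum mean.
The value of looking ahead was studied for independent samples by Liu and Verd\'u~\cite{LV}.
The contribution here is the comparison with all random times, for each chain and each target,
with constants that do not depend on either.
To the best of my knowledge, no such comparison was known.

The idea of the proof is as follows.
The rule is a race between two clocks.
One advances by $1$ at each step, the other advances by $R(X_t)$,
and we stop when the second catches up with the first.
The mean of $\min\{T-1,n\}$ turns out to be the mean of the largest lead of the second clock
during $n$ steps. It can therefore be written as $\int f \, dQ - \int f \, dP$,
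where $f$ is the density of the time spent in each state until the lead is largest.
Every simulator must move from $X_1$ to a point $X_I$ where $f$ is larger by this amount on average.
The key step is that $f$ cannot grow quickly along the chain.
It grows by at most one per step, up to a forward martingale and a backward martingale,
and Doob's inequality controls martingales even at times that depend on the future.
Forward and backward martingales were used for reversible processes by Lyons and Zheng~\cite{LZ}
(see also~\cite{NPSS}).
For our particular $f$, reversibility is not needed.

\section{Markov chains}

We need only a few standard facts.
Extend the stationary chain to all times $t \in \Z$.
The Markov property says that, given $X_t$, the past and the future are independent.
This statement is symmetric in time, whether or not the chain is reversible.

Let $a,b$ be bounded functions on $\cX^2$, and write $a_t = a(X_t,X_{t+1})$ and $b_t = b(X_t,X_{t+1})$.
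If $\E[a_1|X_1] = 0$ then $a_1,a_2,\ldots$ are martingale differences.
They are orthogonal, so Doob's $L^2$ inequality gives
\begin{equation} \label{eq:forward}
\Big\| \max_{1 \leq j \leq m} |a_1 + \cdots + a_j| \Big\|_2 \leq 2 \sqrt{m} \, \|a_1\|_2 .
\end{equation}
If $\E[b_1|X_2] = 0$ then $b_m,b_{m-1},\ldots$ are martingale differences, and
\begin{equation} \label{eq:backward}
\Big\| \max_{1 \leq j \leq m} |b_j + \cdots + b_m| \Big\|_2 \leq 2 \sqrt{m} \, \|b_1\|_2 .
\end{equation}
A prefix sum is the full sum minus a suffix sum, so also
\begin{equation} \label{eq:prefix}
\Big\| \max_{1 \leq j \leq m} |b_1 + \cdots + b_j| \Big\|_2 \leq 3 \sqrt{m} \, \|b_1\|_2 .
\end{equation}

The symbols $\Pr$ and $\E$ refer to the stationary law.
The symbols $\Pr_\mu$ and $\E_\mu$ refer to this law reweighted by $W(X_1)$,
under which $X_1,X_2,\ldots$ is the chain started from $\mu$.
The main case is $\mu = P$ and $W = 1$.

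\section{The simulator}

\subsection{A race between two clocks}

Define the gap between the clocks by $H_0 = 0$ and
\[H_t - H_{t-1} = W(X_t) - R(X_t) \qquad (t \in \Z),\]
so that $T$ is the first $n \geq 1$ with $H_n \leq U W(X_1)$, or $\infty$ if there is none. Let
\[V_n := \E_\mu \min\{T-1,n\} = \sum_{j=1}^n {\Pr}_\mu[T > j].\]
The next lemma contains the classical properties of the rule.
It uses stationarity but not the Markov property.

\begin{lemma*}[race]
For every measurable $A$,
\begin{equation} \label{eq:correct}
{\Pr}_\mu[T < \infty, X_T \in A] \leq Q(A).
\end{equation}
In particular, if $T$ is almost surely finite then $X_T \sim Q$. For every $n$,
\begin{equation} \label{eq:V}
V_n = \E \max_{0 \leq k \leq n} (H_n - H_k) = \E \max_{0 \leq k \leq n} (-H_k).
\end{equation}
\end{lemma*}

\begin{proof}
For $s \leq t$, let $L(s,t)$ be the set of levels $y \in \R$ such that
\[H_{s-1} \leq y < H_{s-1} + W(X_s), \qquad H_k > y \ \text{ for } s \leq k < t, \qquad H_t \leq y.\]
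Write $|L(s,t)|$ for its length. Then $W(X_1) \Pr[T=t \, | \, (X_s)_s] = |L(1,t)|$.

Fix $t$. If $y \in L(s,t)$ then $s-1$ is the last time before $t$ at which $H \leq y$.
So the sets $L(s,t)$ are disjoint as $s$ varies.
Every such $y$ satisfies
\[H_t \leq y < H_{t-1} + W(X_t) = H_t + R(X_t).\]
Hence $\sum_{s \leq t} |L(s,t)| \leq R(X_t)$. By stationarity,
\begin{align*}
{\Pr}_\mu[T < \infty, X_T \in A]
& = \sum_{t \geq 1} \E \big[ |L(1,t)| \, 1_A(X_t) \big] \\
& = \sum_{t \geq 1} \E \big[ |L(1-t,0)| \, 1_A(X_0) \big]
\leq \E[R(X_0) 1_A(X_0)] = Q(A).
\end{align*}

For the second claim, because $H_1 \leq W(X_1)$,
\[{\Pr}_\mu[T > j] = \E \Big( \min_{1 \leq k \leq j} H_k \Big)_+ .\]
Let $F_s = \min_{s \leq k \leq n} H_k$.
For $1 \leq s \leq n$ we have $F_s - F_{s-1} = (F_s - H_{s-1})_+$,
and by stationarity its mean is $\Pr_\mu[T > n-s+1]$.
Summing over $s$ gives $V_n = \E[H_n - F_0]$. Finally, $\E H_n = 0$.
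\end{proof}

\subsection{Occupation densities}

The following lemma is the only step in the upper bounds that uses the Markov property.

\begin{lemma*}[occupation]
Let $J \in \{0,1,\ldots,n\}$ be any measurable function of the trajectory of a stationary Markov chain.
There are a function $f : \cX \to [0,n]$ and non-negative functions $Z_1,Z_2,\ldots$ of the trajectory
such that
\[\E \sum_{t=1}^J g(X_t) = \int f g \, dP \qquad \text{for all } g \in L^1(P),\]
and for every $m \geq 1$ we have $\|Z_m\|_2 \leq 10 \sqrt{mn}$ and, almost surely,
\[f(X_i) - f(X_1) \leq i - 1 + Z_m \qquad \text{for all } 1 \leq i \leq m.\]
\end{lemma*}

\begin{proof}
Define
\begin{align*}
f(x) & = \sum_{t=1}^n \Pr[J \geq t \, | \, X_t = x], \\
h(x,y) & = \sum_{t=1}^{n-1} \Pr[J > t \, | \, X_t = x, X_{t+1} = y].
\end{align*}
The identity for $f$ holds because each $X_t$ has law $P$.
In the same way, for bounded $g$ on $\cX^2$,
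\begin{equation} \label{eq:h}
\E \sum_{1 \leq t < J} g(X_t,X_{t+1}) = \E[h(X_1,X_2) g(X_1,X_2)].
\end{equation}
All the pairs $(X_t,X_{t+1})$ have the same law, so almost everywhere
\begin{align*}
h_1(x) & := \E[h(X_1,X_2) | X_1 = x] = \sum_{t=1}^{n-1} \Pr[J > t \, | \, X_t = x] \leq f(x), \\
h_2(y) & := \E[h(X_1,X_2) | X_2 = y] = \sum_{t=2}^{n} \Pr[J \geq t \, | \, X_t = y] \geq f(y) - 1 .
\end{align*}
Let $a(x,y) = h(x,y) - h_1(x)$ and $b(x,y) = h(x,y) - h_2(y)$.
Then $\E[a_1|X_1] = 0$ and $\E[b_1|X_2] = 0$, and almost surely
\begin{equation} \label{eq:step}
f(X_{t+1}) - f(X_t) \leq 1 + h_2(X_{t+1}) - h_1(X_t) = 1 + a_t - b_t .
\end{equation}

The functions $a,b$ can be of order $n$, but their $L^2$ norms are much smaller.
Because $a_1$ is orthogonal to $h_1(X_1)$, by~\eqref{eq:h} and~\eqref{eq:forward},
\[\|a_1\|_2^2 = \E[h(X_1,X_2) a_1] = \E \sum_{1 \leq t < J} a_t \leq 2 \sqrt{n} \, \|a_1\|_2 .\]
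Because $b_1$ is orthogonal to $h_2(X_2)$ and $\E[b_1 + \cdots + b_n] = 0$,
by~\eqref{eq:h} and~\eqref{eq:backward},
\[\|b_1\|_2^2 = \E \sum_{1 \leq t < J} b_t = - \E \sum_{t = \max\{J,1\}}^n b_t \leq 2 \sqrt{n} \, \|b_1\|_2 .\]
So both norms are at most $2\sqrt{n}$. Set
\[Z_m = \max_{1 \leq j \leq m} \Big| \sum_{t=1}^j (a_t - b_t) \Big| .\]
By~\eqref{eq:forward} and~\eqref{eq:prefix},
$\|Z_m\|_2 \leq (2+3) \sqrt{m} \cdot 2 \sqrt{n}$.
Summing~\eqref{eq:step} over $1 \leq t < i$ completes the proof.
\end{proof}

For each $n$, apply the lemma to the first $J \in \{0,\ldots,n\}$ that maximizes $-H_J$.
Denote the outcome by $f_n$ and $Z_{n,m}$.
By~\eqref{eq:V}, with $g = R - W$,
\begin{equation} \label{eq:dual}
V_n = \int f_n \, dQ - \int f_n \, d\mu .
\end{equation}

\subsection{Upper bound on cost}

Let $I$ be a simulator of cost $c < \infty$ for the chain started from $\mu$.
Because $X_I \sim Q$, equation~\eqref{eq:dual} reads
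\[V_n = \E_\mu [f_n(X_I) - f_n(X_1)].\]
For $k \geq 0$, let $B_k$ be the event $\{2^k < I \leq 2^{k+1}\}$. We claim that, almost surely,
\begin{equation} \label{eq:path}
f_n(X_I) - f_n(X_1) \leq \min\{I-1,n\} + \sum_{k : 2^k < n} 1_{B_k} \min\{n, Z_{n,2^{k+1}}\}.
\end{equation}
This is clear if $I = 1$. It holds if $I > n$ because $0 \leq f_n \leq n$.
Otherwise $B_k$ occurs for some $k$ with $2^k < n$,
and the left-hand side is at most $n$ and also at most $I - 1 + Z_{n,2^{k+1}}$.

The logarithm is a positive combination of these truncations.
Indeed, let
\[w_n = \ln \frac{n+1}{n} - \ln \frac{n+2}{n+1} = \ln \Big( 1 + \frac{1}{n(n+2)} \Big) \leq \frac{1}{n^2}.\]
Then $\sum_{n \geq j} w_n = \ln \frac{j+1}{j}$, so for every $i \in \{1,2,\ldots,\infty\}$,
\[\ln i = \sum_{n \geq 1} w_n \min\{i-1,n\}.\]
Multiply~\eqref{eq:path} by $w_n$, take expectations and sum over $n$ to get
\begin{equation} \label{eq:main}
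\E_\mu \ln T \leq \E_\mu \ln I + \sum_{k \geq 0} \E_\mu [Y_k 1_{B_k}],
\qquad
Y_k := \sum_{n > 2^k} \frac{\min\{n,Z_{n,2^{k+1}}\}}{n^2}.
\end{equation}

Let $B$ be any event of stationary probability $p > 0$.
By Cauchy--Schwarz, we have $\E[Z_{n,2^{k+1}} 1_B] \leq \sqrt{200 p 2^k n}$.
With $s_0 = 200 \cdot 2^k / p$,
\begin{align}
\E[Y_k 1_B]
& \leq \sum_{n > 2^k} \min \Big\{ \frac{p}{n}, \frac{\sqrt{200 p 2^k}}{n^{3/2}} \Big\} \notag \\
& \leq \int_{2^k}^{s_0} \frac{p}{s} \, ds + \int_{s_0}^\infty \frac{\sqrt{200 p 2^k}}{s^{3/2}} \, ds
= p \ln \frac{200}{p} + 2p \leq p \ln \frac{1478}{p}. \label{eq:Y}
\end{align}

Now assume that $\mu = P$. Write $p_k = \Pr[B_k]$ and $p = \sum_k p_k \leq 1$.
By~\eqref{eq:main} and~\eqref{eq:Y},
\[cost(T) \leq c + \sum_k p_k \log \frac{1478}{p_k}.\]
If $c = 0$ then the sum vanishes.
Otherwise, compare $(p_k)$ with the geometric distribution $q_k = c^k/(1+c)^{k+1}$.
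By concavity, $\sum_k p_k \log (q_k/p_k) \leq p \log (1/p)$.
Because $\sum_k k p_k \leq c$,
\begin{align*}
\sum_k p_k \log \frac{1478}{p_k}
& \leq \sum_k p_k \log \frac{1}{q_k} + p \log \frac{1478}{p} \\
& \leq \log(1+c) + c \log \Big( 1 + \frac{1}{c} \Big) + p \log \frac{1478}{p} \\
& \leq \log(1+c) + \log e + \log 1478 .
\end{align*}
Since $1478 e < 2^{12}$, we conclude that
\[cost(T) \leq c + \log(1+c) + 12.\]

\begin{remark}
We also have $p \leq c$, so the same computation gives $cost(T) = O(c \log(1/c))$ for $c \leq 1/2$.
As in~\cite{Yeh}, the additive constant disappears when the optimal cost is small.
\end{remark}

\subsection{Upper bound on tails}

In this subsection $\mu = P$. By the definition of $\delta_m$,
\begin{align*}
\int f_n \, dQ = \int_0^n Q(f_n > y) \, dy
& \leq \int_0^n \Big( \delta_m + \Pr \Big[ \max_{1 \leq t \leq m} f_n(X_t) > y \Big] \Big) dy \\
& = n \delta_m + \E \max_{1 \leq t \leq m} f_n(X_t) \\
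& \leq n \delta_m + \int f_n \, dP + m + 10 \sqrt{mn}.
\end{align*}
Together with~\eqref{eq:dual}, this gives
\begin{equation} \label{eq:tail1}
\Pr[T > n] \leq \frac{V_n}{n} \leq \delta_m + 11 \sqrt{m/n}
\end{equation}
when $m \leq n$. When $m > n$ the bound is trivial.
If $I$ is a simulator, then for every $A$,
\[Q(A) = \Pr[X_I \in A] \leq \Pr[I > m] + \Pr[X_t \in A \text{ for some } 1 \leq t \leq m].\]
In other words,
\begin{equation} \label{eq:hit}
\delta_m \leq \Pr[I > m].
\end{equation}
This proves the tail bound in the optimality theorem.
Letting $n \to \infty$ and then $m \to \infty$, we see that $T$ is almost surely finite.
So $T$ is a simulator whenever a simulator exists.

There is a second tail bound, which holds for every stationary sequence.
Cut $\lfloor n/m \rfloor$ blocks of length $m$ out of $\{1,\ldots,n\}$, starting from the right end.
The difference $H_n - H_k$ is a sum of increments of $H$ over some of the blocks,
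plus fewer than $m$ single increments, each of which is at most one.
The positive part of the increment over a block has mean $m e_m$. By~\eqref{eq:V},
\begin{equation} \label{eq:tail2}
\Pr[T > n] \leq \frac{V_n}{n} \leq e_m + \frac{m}{n}.
\end{equation}

\subsection{Other starting distributions}

We now prove the theorem on other starts.
Applying~\eqref{eq:Y} to $B = \{Y_k > y\}$ gives $\Pr[Y_k > y] \leq 1478 e^{-y}$.
So, for $0 < \theta < 1$,
\[\E e^{\theta Y_k} \leq \frac{1478}{1-\theta}.\]
Let $\kappa = k$ on $B_k$, and $\kappa = 0$ when $I = 1$. Then $\E_\mu \kappa \leq c$.
Compare the law of the pair (trajectory, $\kappa$) under $\Pr_\mu$
with the product of the stationary law and the geometric distribution $(q_k)$.
In nats, their divergence is at most
\[d \ln 2 + \E_\mu \ln \frac{1}{q_\kappa} \leq d \ln 2 + \ln(1+c) + 1 =: \alpha .\]
The Donsker--Varadhan inequality says that
$\int g \, d\nu \leq D(\nu||\nu') \ln 2 + \ln \int e^g \, d\nu'$.
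Here it gives
\[\theta \, \E_\mu Y_\kappa \leq \alpha + \ln \frac{1478}{1-\theta}.\]
Choose $\theta = \alpha/(\alpha+1) \geq 1/2$ to get
$\E_\mu Y_\kappa \leq \alpha + 1 + 2 \ln (1478(\alpha+1))$.
By~\eqref{eq:main},
\[cost(T) \leq c + d + O(\log(2+c+d)).\]
In particular, $T$ is almost surely finite, and so it is a simulator.

\section{The optimal cost}

In this section $\mu = P$. The following lemma turns the tail bounds into bounds on sums.

\begin{lemma*}[sums]
Let $(u_k)_{k \geq 0}$ and $(v_k)_{k \geq 0}$ take values in $[0,1]$, where $(v_k)$ is non-increasing
and $v := \sum_k v_k < \infty$.
If $u_{k+r} \leq v_k + 11 \cdot 2^{-r/3}$ for all integers $k,r \geq 0$, then
\[\sum_k u_k \leq v + O(\log(2+v)).\]
\end{lemma*}

\begin{proof}
Let $N \geq 0$ be a random integer with $\Pr[N > k] = v_k$, so that $\E N = v$.
For $j \geq 32$ we have $j - 6 \log j \geq j/16$.
Taking $r = \lceil 6 \log j \rceil$ and $k = j-r$,
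\[u_j \leq \Pr[N + 1 > j - 6 \log j] + 11/j^2 .\]
If $N + 1 > j - 6 \log j$ then $j \leq 16(N+1)$, and hence $j \leq N + 1 + 6 \log(16(N+1))$.
Summing over $j$ gives $\sum_j u_j \leq \E[N + 6 \log(N+1)] + O(1)$.
Apply Jensen's inequality.
\end{proof}

\subsection{Hitting and averaging}

By~\eqref{eq:V} we have $V_n \geq \E (-H_n)_+ = n e_n$.
So~\eqref{eq:tail1} gives
\[e_n \leq \delta_m + 11 \sqrt{m/n}.\]
Applying~\eqref{eq:correct} to the complement of $A$ gives
$\Pr[T \leq n, X_T \in A] \geq Q(A) - \Pr[T > n]$. So~\eqref{eq:tail2} gives
\[\delta_n \leq \Pr[T > n] \leq e_m + m/n.\]

Write $\Delta = \sum_k \delta_{2^k}$ and $E = \sum_k e_{2^k}$.
Both sums have non-increasing terms (for $E$, use the triangle inequality).
Every random index satisfies $\sum_{k \geq 0} \Pr[I > 2^k] = \E \lceil \log I \rceil$.
By~\eqref{eq:hit},
\[\Delta \leq c^* + 1.\]
If $\Delta < \infty$, the lemma with $u_k = e_{2^k}$ and $v_k = \delta_{2^k}$ gives
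\[E \leq \Delta + O(\log(2+\Delta)).\]
If $E < \infty$, the lemma with $u_k = \Pr[T > 2^k]$ and $v_k = e_{2^k}$
shows that $T$ is almost surely finite and
\[c^* \leq cost(T) \leq E + O(\log(2+E)).\]
These three inequalities prove the theorem on the optimal cost.

\subsection{Weak correlations}

Let $R'$ equal $R$ where $R \leq 2^k$, and zero elsewhere.
Under $P$, its mean is $1 - Q(R > 2^k)$ and its second moment is at most $2^k$.
By the assumption on the variance,
\[e_m \leq \E \Big( 1 - \frac{1}{m} \sum_{t=1}^m R'(X_t) \Big)_+ \leq Q(R > 2^k) + \sqrt{\gamma 2^k/m}.\]
Let $l = \lceil \log \gamma \rceil$.
Use~\eqref{eq:tail2} with $m = 2^{l+k+\lfloor 2r/3 \rfloor}$ and $n = 2^{l+k+r}$ to get
\[\Pr[T > 2^{l+k+r}] \leq Q(R > 2^k) + 3 \cdot 2^{-r/3}.\]
Because $\xi \log(1/\xi) \leq 1$ on $[0,1]$,
\[\sum_{k \geq 0} Q(R > 2^k) \leq 1 + \int (\log R)_+ \, dQ \leq D(Q||P) + 2.\]
The corollary follows from the lemma with $u_k = \Pr[T > 2^{l+k}]$ and $v_k = Q(R > 2^k)$.

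\section{Lower bounds}

\subsection{Stopping times}

It remains to prove the last part of the optimality theorem.
Fix a large integer $K$ and let $\ell = \log K$.
The chain lives on $K$ triangles $\{0,x_k,y_k\}$, $1 \leq k \leq K$, that share the vertex $0$.
From $x_k$ or $y_k$, it moves to each of the other two vertices of the triangle with probability $2^{-k-1}$.
From $0$, it moves to each of $x_k,y_k$ with probability $2^{-k-2}/K$.
With the remaining probability it stays in place.
The chain is reversible with respect to
\[P(0) = \frac{1}{2}, \qquad P(x_k) = P(y_k) = \frac{1}{4K}.\]
The target is
\[Q(0) = \frac{1}{2}, \qquad Q(x_k) = \frac{1}{8K}, \qquad Q(y_k) = \frac{3}{8K}.\]

Let $\sigma$ be the first $t$ with $X_t \neq X_1$.
Given $X_1 = x_k$, the variable $\sigma - 1$ is geometric with mean $2^k$,
and $X_\sigma$ is uniform on $\{0,y_k\}$ and independent of $\sigma$.
Because $\Pr[\sigma \leq t | X_1 = x_k] \leq t 2^{-k}$,
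\begin{equation} \label{eq:sigma}
\E[(k - \log \sigma)_+ | X_1 = x_k] = O(1).
\end{equation}
Set $I = \sigma$ if $X_1 = x_k$ and $X_\sigma = y_k$ for some $k$, and set $I = 1$ otherwise.
This is a simulator. By Jensen's inequality and~\eqref{eq:sigma}, its cost is
\[c = \frac{1}{8K} \sum_{k=1}^K (k + O(1)) = \frac{K}{16} + O(1).\]

Now let $\tau$ be a stopping time with $X_\tau \sim Q$. Define a potential by
\[\phi(0) = 0, \qquad \phi(y_k) = \frac{k}{2}, \qquad \phi(x_k) = -\frac{k}{2} - \frac{\ell}{4}.\]
Then
\[\E[\phi(X_\tau) - \phi(X_1)] = \frac{1}{8K} \sum_{k=1}^K \Big( k + \frac{\ell}{4} \Big)
= c + \frac{\ell}{32} + O(1).\]
Since $\ell = \log(1+c) + O(1)$, it suffices to prove that the gain
\[G := \phi(X_\tau) - \phi(X_1) - \log \tau\]
has mean at most $O(1)$.

We first bound what can be gained after a visit to $0$.
For $1 \leq j \leq K$, let $\theta_j$ be the first $t \geq 2$ with $X_{t-1} = 0$ and $X_t \in \{x_j,y_j\}$,
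and let $\theta_0 = 1$. For $j \geq 1$, a union bound gives $\Pr[\theta_j \leq t | X_1] \leq t 2^{-j}/K$.
For $s \geq 0$, put $j_0 = (s-\ell)_+$ and
\[M_s = \max_{0 \leq j \leq K} \Big( \frac{j}{2} - \max\{s, \log \theta_j\} \Big),
\qquad m_s = \frac{j_0}{2} - s .\]
If the chain visits $0$ by time $\tau$, then
\begin{equation} \label{eq:M}
\phi(X_\tau) - \max\{s,\log \tau\} \leq M_s .
\end{equation}
The terms in $M_s$ with $j \leq j_0$ are at most $m_s$.
A term with $j > j_0$ exceeds $m_s + z$ only if $\log \theta_j < (j-j_0)/2 + s - z$.
Given $X_1$, this has probability at most $2^{-(j-j_0)/2 - z}$.
Summing over $j$ and integrating over $z \geq 0$,
\begin{equation} \label{eq:excess}
\E[(M_s - m_s)_+ | X_1] = O(1).
\end{equation}

Suppose that $X_1$ is $0$ or some $y_k$.
If the chain does not visit $0$ by time $\tau$ then $G \leq 0$, and otherwise $G \leq M_0$.
Since $m_0 = 0$, the conditional mean of $G$ is at most $O(1)$.

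Suppose that $X_1 = x_k$. If $\tau < \sigma$ then $G \leq 0$. Let
\[\xi = (k - \log \sigma)_+ + (M_k - m_k)_+ ,\]
which has conditional mean $O(1)$ by~\eqref{eq:sigma} and~\eqref{eq:excess}.
If $\tau \geq \sigma$ then
\[\log \tau \geq \max\{k,\log \tau\} - (k - \log \sigma)_+ .\]
Use~\eqref{eq:M} if the chain visits $0$ by time $\tau$, and use $\phi(X_\tau) \leq k/2$ if it does not.
Because $m_k = -k/2 - \min\{k,\ell\}/2$, on the event $\{\tau \geq \sigma\}$ we get
\[G \leq
\begin{cases}
\ell/4 + \xi & \text{if } X_\sigma = y_k, \\
\ell/4 - \min\{k,\ell\}/2 + \xi & \text{if } X_\sigma = 0.
\end{cases}\]
A stopping time must decide to wait for the jump before it sees where the jump goes.
Formally, $\{\tau \geq t\}$ is determined before $X_t$ is revealed,
so given $X_1 = x_k$ the events
$\{\tau \geq \sigma, X_\sigma = y_k\}$ and $\{\tau \geq \sigma, X_\sigma = 0\}$ are equally likely.
For $k \geq \ell$, the terms $\ell/4$ and $-\ell/4$ therefore cancel, and $\E[G | X_1 = x_k] \leq O(1)$.
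For $k < \ell$, the conditional mean is at most $\ell/4 + O(1)$,
and these starting points have total probability at most $\ell/(4K)$.
Hence $\E G \leq O(1)$, and
\[cost(\tau) \geq c + \frac{1}{32} \log(1+c) - O(1).\]

\begin{remark}
The best coefficient of $\log(1+c)$ for stopping times is thus between $1/32$ and $1$.
I do not know its value.
\end{remark}

\subsection{The assumptions} \label{sec:assumptions}

The Markov property is needed for the optimality of $T$.
Let $\Theta_t$ be a stationary chain on $\{1/3,2/3\}$ that switches with probability $\eta > 0$ at each step.
Given this chain, let the $X_t$ be independent bits with means $\Theta_t$, and let $Q(1) = 1$.
The position of the first one is a simulator of cost at most $\log 3$.
Here $R(x) = 2x$. By Jensen's inequality,
$e_n \geq \E(\frac{2}{n} \sum_{t \leq n} \Theta_t - 1)_+$,
which tends to $1/6$ as $\eta \to 0$ for each fixed $n$. So
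\[\E \ln T = \sum_n w_n V_n \geq \sum_n n w_n e_n \to \infty .\]

The term $D(\mu||P)$ is needed as well, up to a constant factor.
Consider a chain on $\{0,x,y\}$ that moves from $0$ to $x$ or to $y$ with equal probability.
From each of $x,y$ it returns to $0$ with probability $\eta$, and otherwise it stays in place.
Start it at $0$, so that $D(\mu||P) = \log(1+1/\eta)$, and let $Q$ be uniform on $\{0,x\}$.
Taking $I = 2$ when $X_2 = x$ and $I = 1$ otherwise gives a simulator of cost $1/2$.
A stopping time with target $Q$ stops at time $1$ with probability at most $1/2$.
With probability at least $1/4$ it therefore continues and lands in $y$,
where it must wait for the chain to leave.
Its cost is at least $\frac{1}{4} D(\mu||P) - O(1)$.

\begin{thebibliography}{HJMR10}

\bibitem[BLJ92]{BLJ}
J.~Bertoin and Y.~Le Jan,
\emph{Representation of measures by balayage from a regular recurrent point},
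Ann. Probab. \textbf{20} (1992).

\bibitem[CD18]{CD}
S.~Chatterjee and P.~Diaconis,
\emph{The sample size required in importance sampling},
Ann. Appl. Probab. \textbf{28} (2018).

\bibitem[CO60]{CO}
R.~V. Chacon and D.~S. Ornstein,
\emph{A general ergodic theorem},
Illinois J. Math. \textbf{4} (1960).

\bibitem[FHAL26]{FHAL}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder,
\emph{Functional information, optimal channel simulation and lossy source coding},
arXiv:2611.20279 (2026).

\bibitem[HJMR10]{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan,
\emph{The communication complexity of correlation},
IEEE Trans. Inform. Theory \textbf{56} (2010).

\bibitem[HP05]{HP}
A.~E. Holroyd and Y.~Peres,
\emph{Extra heads and invariant allocations},
Ann. Probab. \textbf{33} (2005).

\bibitem[LEG18]{LEG}
C.~T. Li and A.~El~Gamal,
\emph{Strong functional representation lemma and applications to coding theorems},
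IEEE Trans. Inform. Theory \textbf{64} (2018).

\bibitem[Li26]{Li}
C.~T. Li,
\emph{The optimal constant for one-shot channel simulation and strong functional representation lemma},
arXiv:2611.13397 (2026).

\bibitem[Lig02]{Lig}
T.~M. Liggett,
\emph{Tagged particle distributions or how to choose a head at random},
In and Out of Equilibrium, Progr. Probab. 51, Birkh\"auser, 2002.

\bibitem[LMT14]{LMT}
G.~Last, P.~M\"orters, and H.~Thorisson,
\emph{Unbiased shifts of Brownian motion},
Ann. Probab. \textbf{42} (2014).

\bibitem[LV18]{LV}
J.~Liu and S.~Verd\'u,
\emph{Rejection sampling and noncausal sampling under moment constraints},
IEEE International Symposium on Information Theory, 2018.

\bibitem[LW95]{LW}
L.~Lov\'asz and P.~Winkler,
\emph{Efficient stopping rules for Markov chains},
ACM Symposium on Theory of Computing, 1995.

\bibitem[LZ88]{LZ}
T.~J. Lyons and W.~Zheng,
\emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result},
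Ast\'erisque \textbf{157--158} (1988).

\bibitem[Mad16]{Mad}
C.~J. Maddison,
\emph{A Poisson process model for Monte Carlo},
Perturbations, Optimization, and Statistics, MIT Press, 2016.

\bibitem[MR16]{MR}
P.~M\"orters and I.~Redl,
\emph{Skorokhod embeddings for two-sided Markov chains},
Probab. Theory Related Fields \textbf{165} (2016).

\bibitem[NPSS06]{NPSS}
A.~Naor, Y.~Peres, O.~Schramm, and S.~Sheffield,
\emph{Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces},
Duke Math. J. \textbf{134} (2006).

\bibitem[Oli12]{Oli}
R.~I. Oliveira,
\emph{Mixing and hitting times for finite Markov chains},
Electron. J. Probab. \textbf{17} (2012).

\bibitem[PS15]{PS}
Y.~Peres and P.~Sousi,
\emph{Mixing times are hitting times of large sets},
J. Theoret. Probab. \textbf{28} (2015).

\bibitem[Ros71]{Ros}
H.~Rost,
\emph{The stopping distributions of a Markov process},
Invent. Math. \textbf{14} (1971).

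\bibitem[vN51]{vN}
J.~von Neumann,
\emph{Various techniques used in connection with random digits},
National Bureau of Standards Applied Mathematics Series \textbf{12} (1951).

\bibitem[Yeh26]{Yeh}
A.~Yehudayoff,
\emph{A note on shifting distributions via Poisson races},
arXiv:2608.26996 (2026).

\end{thebibliography}

\end{document}
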